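# Competitive Online Optimization with Multiple Inventories: The Exact Cost of Adding Prices to Volume

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online trading of multiple inventories, two things arrive slot by slot: the trading constraints, and concave revenue functions with slopes in $[1,\theta]$. One inventory admits the competitive ratio (CR) $\ln\theta+1$, but many inventories do not. We ask how the two kinds of uncertainty combine. Take any family of constraint sequences, and let $\rho$ be its optimal CR when only the traded volume counts. For all $\rho$ and $\theta$, we determine the largest optimal CR that such a family can have once prices are added. The answer is explicit and has four regimes. It is attained by a fixed mixture of a price-blind algorithm and a threshold algorithm, and a matching lower bound, which uses unboundedly many inventories, holds against randomized algorithms. As a consequence, for $\theta\ge e$ the optimal CR is $\ln\theta+1$ for every number of inventories if the constraints are known in advance, or if the rate limits keep fixed proportions. For $\theta\geq e$ the same CR is achievable on every family with $\rho=1$, and this fails for each $\theta\in(1,e)$.

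## 1 INTRODUCTION

Lin, Mo, Su, and Chen [1] study a seller of $N$ inventories who faces an allowance, rate limits, and revenue functions at each slot. They obtain the single-inventory CR $\ln\theta+1$ when $N\le\ln\theta+1$. For unbounded $N$, the optimal CR is a strictly larger number $\pi_\infty(\theta)$, found by Ma and Simchi-Levi [2].

The authors of [1] identify two challenges in the problem: the revenue functions are unknown, and so are the constraints. In applications these are rarely equally uncertain. A storage fleet has fixed power ratings, and a network may publish its limits a day ahead, while prices remain volatile. This suggests a question.

> *If we know how hard the constraints are by themselves, how hard can they become when prices are added?*

We measure a family of constraint sequences by its *volume ratio* $\rho$, the optimal CR at $\theta=1$. Our contributions are as follows.

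First, in Sec. 4, we turn any price-blind algorithm with volume guarantee $\rho$ into an algorithm with an explicit CR $F(\rho,\theta)$. The decomposition is into volume and price, rather than into inventories.

Second, in Sec. 5, we construct for each $\rho$ one family with volume ratio $\rho$ whose optimal CR equals $F(\rho,\theta)$ for every $\theta$. Thus no better bound in terms of $\rho$ and $\theta$ exists. In particular,

$$F(1,\theta)=\begin{cases}\theta, & 1\le\theta\le e/(e-1),\\ 1+\theta/e, & e/(e-1)\le\theta\le e,\\ \ln\theta+1, & \theta\ge e.\end{cases}$$

Third, in Sec. 6, we apply the result to constraints known in advance and to rate limits in fixed proportions. In both settings, the optimal CR is $\ln\theta+1$ for every $N$ when $\theta\ge e$. This is the whole range of $\theta$ in which the condition $N\le\ln\theta+1$ admits more than one inventory.

| $\theta$ | 1.5 | 2 | $e$ | 10 | 60 |
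|---|---|---|---|---|---|
| Lin et al. [1], arbitrary constraints | 1.96 | 2.24 | 2.54 | 3.83 | 5.61 |
| Ma and Simchi-Levi [2], arbitrary constraints | 1.85 | 2.06 | 2.31 | 3.48 | 5.20 |
| This paper, volume ratio 1 | 1.50 | 1.74 | 2.00 | 3.30 | 5.09 |
| Single inventory, $\ln\theta+1$ | 1.41 | 1.69 | 2.00 | 3.30 | 5.09 |

*Table 1: Guarantees that hold for every $N$, and the single-inventory optimum.*

## 2 RELATED WORK

The single-inventory problem descends from one-way trading [3, 4]. Zhou et al. [5] obtain $\ln\theta+1$ for multiple knapsacks when small items may go to any knapsack and have the same value in each. Threshold algorithms for the general problem appear in [2] and in Sun et al. [6]. Our Step-II is their algorithm with a shifted threshold, analyzed by the same primal-dual method. The known tight results are boundary cases of ours: $\theta=1$ gives the ratio $e/(e-1)$ of online matching [7] as the largest possible $\rho$, and $\rho=e/(e-1)$ gives $\pi_\infty(\theta)$.

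Mixing a suggested allocation with a worst-case algorithm is a standard baseline in allocation with advice [8, 9]. In the robustness–consistency tradeoff, Choo et al. [9] show that this baseline is dominated. Our suggested allocation has a different guarantee, since it is good in volume and ignores prices. Here a fixed mixture is optimal once the threshold is shifted.

Our lower bound builds on the triangular instance of [7] followed by rising prices, as in [2, 10]. We add offers that make the volume problem easy without helping a revenue maximizer. Their placement uses Skorokhod's decomposition into two-point laws [11], and the analysis uses weak duality with martingale multipliers [12].

## 3 PROBLEM FORMULATION

### 3.1 Model

Following [1], we consider

$$\text{OOIC-M:}\qquad\max\ \sum_{i,t}g_{i,t}(v_{i,t})\quad\text{s.t.}\quad\sum_t v_{i,t}\le C_i,\quad\sum_i v_{i,t}\le A_t,\quad 0\le v_{i,t}\le\delta_{i,t},$$

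with $i\in[N]$ and $t\in[T]$. Each $g_{i,t}$ is concave and differentiable, with $g_{i,t}(0)=0$. After normalizing $p_{\min}=1$, its slope lies in $[1,\theta]$.

We write $\mathrm{Rev}(v)$ for the objective and $\mathrm{Vol}(v)=\sum_{i,t}v_{i,t}$ for the volume. Their maxima over feasible allocations are $OPT$ and $V$. Note that $\mathrm{Rev}(v)\ge\mathrm{Vol}(v)$ and $OPT\le\theta V$.

### 3.2 Online Scenario and Performance Metric

The seller knows $\theta$, $N$, and the capacities $C_i>0$. At slot $t$ it learns $A_t$, the $\delta_{i,t}$, and the $g_{i,t}$, and then commits to the $v_{i,t}$. The horizon $T$ is unknown.

A *constraint sequence* consists of the capacities, allowances, and rate limits. A *family* $\mathcal F$ is a set of such sequences that is closed under truncation in time. The seller knows that the constraints come from $\mathcal F$, while the revenue functions are arbitrary. Let $CR^*(\mathcal F,\theta)$ be the infimum of $\sup OPT/\mathbb E[ALG]$ over possibly randomized online algorithms, where the supremum is over these inputs.

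The *volume ratio* of $\mathcal F$ is $CR^*(\mathcal F,1)$. It lies in $[1,e/(e-1)]$, as also follows from Lemma 2 below.

### 3.3 Main Result

For $\rho\in[1,e/(e-1)]$ and $\theta\ge1$, define $m\in[1/e,1]$ and $\xi\in[1/e,1)$ by

$$1+m\ln m=\frac1\rho,\qquad\frac{1+\ln\xi}{1-\xi}=\ln\theta. \tag{1}$$

Both left-hand sides are strictly increasing on these intervals, so $m$ and $\xi$ are unique. The ratio of [2] is $\pi_\infty(\theta)=1/(1-\xi)$. It exceeds $\ln\theta+1$ because $1+\ln\xi<\xi$.

Set
$$\theta_1=\frac{e}{(e-1)\rho},\qquad\theta_2=em,\qquad\theta_3=(em)^{1/(1-m)},$$
with $\theta_3=\infty$ if $m=1$. Then $1\le\theta_1\le\theta_2\le\theta_3$. The middle inequality says $1+m\ln m\le(e-1)m$, which holds at $m=1/e$ and $m=1$, and hence in between by convexity. Define

$$F(\rho,\theta)=\begin{cases}\rho\theta, & \text{(a) } 1\le\theta\le\theta_1,\\ 1+\rho\theta/e, & \text{(b) } \theta_1\le\theta\le\theta_2,\\ \rho(1+m\ln\theta), & \text{(c) } \theta_2\le\theta\le\theta_3,\\ \pi_\infty(\theta), & \text{(d) } \theta\ge\theta_3.\end{cases} \tag{2}$$

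**Theorem 1.** *Let $\rho\in[1,e/(e-1)]$.*

1. *Every family $\mathcal F$ with volume ratio at most $\rho$ satisfies $CR^*(\mathcal F,\theta)\le F(\rho,\theta)$ for all $\theta\ge1$.*
2. *There is a family $\mathcal F_\rho$, with unbounded $N$ and volume ratio $\rho$, such that $CR^*(\mathcal F_\rho,\theta)=F(\rho,\theta)$ for all $\theta\ge1$.*

In regime (a), the worst-case optimal policy is to ignore prices. In regime (d), it is to ignore the restriction on the constraints. In between, the optimal algorithm below uses both.

## 4 THE ONLINE ALGORITHM

### 4.1 Algorithm Structure

The algorithm has two parameters, $\lambda$ and $s$. It simulates two sellers, each with its own copy of the full capacities. At slot $t$ it takes two steps.

- **Step-I.** Obtain $u_{i,t}$ from a price-blind online algorithm that guarantees $\mathbb E[\mathrm{Vol}(u)]\ge V/\rho$.
- **Step-II.** Obtain $z_{i,t}$ from the threshold algorithm of Sec. 4.2.

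It then allocates

$$v_{i,t}=\frac{\rho\lambda\,u_{i,t}+s\,z_{i,t}}{\rho\lambda+s}. \tag{3}$$

This is feasible because it is a convex combination of two feasible allocations.

### 4.2 Step-II: A Shifted Threshold

Call $(\lambda,s)$ *admissible* if $0\le\lambda\le1\le s$, $\ s-1+\lambda>0$, and

$$w_0+\frac{\ln\theta}{s}=1,\qquad\text{where } w_0=\ln\frac{s}{s-1+\lambda}. \tag{4}$$

For such a pair, let

$$\phi(w)=\begin{cases}(s-1+\lambda)e^{w}-(s-1), & 0\le w\le w_0,\\ e^{s(w-w_0)}, & w\ge w_0.\end{cases}$$

This function is continuous and strictly increasing, and it satisfies

$$\phi(0)=\lambda,\qquad\phi(1)=\theta,\qquad\phi'=\phi+(s-1)\max\{1,\phi\}. \tag{5}$$

Let $w_{i,t}=\sum_{\tau\le t}z_{i,\tau}/C_i$. Step-II chooses the $z_{i,t}$ to maximize

$$\sum_i\Big[g_{i,t}(z_{i,t})-C_i\int_{w_{i,t-1}}^{w_{i,t-1}+z_{i,t}/C_i}\phi(w)\,dw\Big]$$

subject to the allowance and rate limits of slot $t$. Since $\phi(w)>\theta$ for $w>1$, the maximizer never exceeds a capacity.

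**Lemma 2.** *For every admissible pair and every input, $OPT\le\lambda V+s\,\mathrm{Rev}(z)$.*

*Proof.* By first-order optimality and concavity, $(z_{i,t})_i$ also maximizes
$$\sum_i\big[g_{i,t}(y_i)-\phi(w_{i,t})\,y_i\big] \tag{6}$$
over all $y$ that satisfy the constraints of slot $t$.

Setting one coordinate to zero in (6) shows that $g_{i,t}(z_{i,t})\ge\phi(w_{i,t})z_{i,t}$. We also have $g_{i,t}(z_{i,t})\ge z_{i,t}$. Write $w_i=w_{i,T}$. Since $\phi$ is increasing, summing over slots gives

$$\mathrm{Rev}(z)\ge\sum_iC_i\int_0^{w_i}\max\{1,\phi\}. \tag{7}$$

Let $v^*$ be an offline optimum and let $Z_i=\sum_tv^*_{i,t}$. By (6) and the monotonicity of $\phi$,

$$OPT-\sum_i\phi(w_i)Z_i\le\sum_{i,t}\big[g_{i,t}(z_{i,t})-\phi(w_{i,t})z_{i,t}\big]\le\mathrm{Rev}(z)-\sum_iC_i\int_0^{w_i}\phi .$$

Because $\phi\ge\lambda$, we have $\phi(w_i)Z_i\le\lambda Z_i+C_i(\phi(w_i)-\lambda)$. Moreover, $\sum_iZ_i\le V$. Therefore

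$$OPT\le\lambda V+\mathrm{Rev}(z)+\sum_iC_i\Big[\phi(w_i)-\lambda-\int_0^{w_i}\phi\Big].$$

By (5), the bracket equals $(s-1)\int_0^{w_i}\max\{1,\phi\}$. Applying (7) finishes the proof. ∎

### 4.3 Competitive Analysis

The inequality of Lemma 2 also holds for the pair $(\lambda,s)=(\theta,0)$, for which Step-II is omitted.

**Proposition 3.** *For an admissible pair, or for $(\theta,0)$, algorithm (3) is $(\rho\lambda+s)$-competitive.*

*Proof.* By concavity and Lemma 2,
$$(\rho\lambda+s)\,\mathbb E[\mathrm{Rev}(v)]\ge\rho\lambda\,\mathbb E[\mathrm{Vol}(u)]+s\,\mathrm{Rev}(z)\ge\lambda V+s\,\mathrm{Rev}(z)\ge OPT.\qquad∎$$

*Proof of Theorem 1(1).* In each regime we give a pair with $\rho\lambda+s=F(\rho,\theta)$.

(a) Take $(\theta,0)$.

(b) Take $(\theta/e,1)$. It is admissible because $\theta\le em\le e$.

(c) If $m=1/e$, this regime is the single point $\theta=1$, which (a) covers. Otherwise take
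$$s=\frac{\ln\theta}{1+\ln m},\qquad\lambda=1-s(1-m).$$
The condition $\theta\ge\theta_2$ gives $s\ge1$, and $\theta\le\theta_3$ gives $\lambda\ge0$. Since $s-1+\lambda=sm$, equation (4) holds. By (1), $1-\rho+\rho m=\rho m(1+\ln m)$, so
$$\rho\lambda+s=\rho+s(1-\rho+\rho m)=\rho(1+m\ln\theta).$$

(d) Take $(0,1/(1-\xi))$. Then $w_0=-\ln\xi$, and (4) is the equation defining $\xi$.

If the volume ratio is not attained, use a Step-I algorithm with guarantee $\rho+\eta$, keep the same pair, and let $\eta\to0$. ∎

For $\theta\ge e$, the pair $(1,\ln\theta)$ is admissible. It has $\phi(w)=\theta^w$ and yields the simpler guarantee

$$CR\le\rho+\ln\theta. \tag{8}$$

## 5 A MATCHING LOWER BOUND

### 5.1 The Hard Family

Consider the price-blind rule that, in every slot, sells one unit of each inventory whose rate limit equals 2. Let $\mathcal F_\rho$ consist of all constraint sequences with unit capacities on which this rule is feasible and sells at least $1/\rho$ of the maximum volume on every prefix. By definition, its volume ratio is at most $\rho$.

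**Proposition 4.** *Suppose that $1\le c\le\theta$, $\ c/e\le\ell\le1$, and $D:=c-\ell\ln(c/\ell)\le1$. Then*
$$CR^*(\mathcal F_\rho,\theta)\ge\frac{c+\ell\ln(\theta/c)}{\max\{D,1/\rho\}}.$$

We prove this with a random input in which each inventory has a *level* and each slot has a *toll*. The levels are martingales, and no price exceeds level plus toll. This bounds the revenue of every online algorithm.

To make the volume problem easy, each slot with a positive toll also has *partners*: inventories with rate limit 2 and price 1 that can absorb its whole allowance. A partner at level one minus the toll does not raise the revenue bound. The task is to have enough such partners available at the right times.

### 5.2 Construction

**Parameters.** The claimed bound is continuous in $(\ell,c,\theta)$, and $CR^*$ is nondecreasing in $\theta$. We may therefore assume that $\ell,c,\theta$ are rational, $\ell<1$, and $D<1$. Indeed, if $c>1$, first lower $c$ slightly, which lowers $D$, and then lower $\ell$ slightly. If $c=1$, take a nearby rational $\ell\in(1/e,1)$. In either case, round $\theta$ down slightly if necessary.

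Choose a rational $h\in(0,1-D)$ of which $1-\ell$, $c-1$, and $\theta-c$ are integer multiples. Put $x_k=\ell+kh$, and define $J\le K$ by $x_J=c$ and $x_K=\theta$. Set

$$p_k=\frac{\ell}{x_k}-\frac{\ell}{x_{k+1}}\ \ (k<K),\qquad p_K=\frac\ell\theta,\qquad\gamma_k=(c-x_k)^+,\qquad q_k=x_k+\gamma_k\in[1,\theta].$$

Let $D_h=\ell+\sum_kp_k\gamma_k$ and $Q_h=\sum_kp_kq_k$. Since $p_k=\int_{x_k}^{x_{k+1}}\ell x^{-2}dx$ for $k<K$, comparison with the corresponding integrals gives

$$D\le D_h\le D+h<1,\qquad\lim_{h\to0}Q_h=c+\ell\ln(\theta/c). \tag{9}$$

Let $P=\sum_{k<J}p_k=1-\ell/c$. From $\ln(c/\ell)\le1\le c$ we obtain

$$P\le c-\ell\le D<1. \tag{10}$$

**The waiting distribution.** Let $\mu$ place

- mass $p_k$ at $y_k:=1-\gamma_k$, for each $k<J$;
- mass $a:=D_h-P$ at $1$;
- mass $1-D_h$ at $0$.

By (9) and (10), this is a probability distribution, and the $y_k$ are distinct points of $(0,1)$. Its mean is
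$$P-(D_h-\ell)+(D_h-P)=\ell.$$
Every point of its support above $\ell$ is one of the $x_k$.

We write $\mu$ as a mixture, with rational weights, of the point mass at $\ell$ and of distributions with mean $\ell$ on two points $b<\ell<b'$. Explicitly, the point mass has weight $\mu(\ell)$, and the pair $(b,b')$ has weight
$$\frac{\mu(b)\,\mu(b')\,(b'-b)}{\sum_{y>\ell}\mu(y)(y-\ell)}.$$
We call these components *types*.

**Blocks and offers.** There are $G+1$ generations of $n$ inventories each, so $N=(G+1)n$. Generation $G+1$ stays at level 1 throughout. Every other generation starts at level $\ell$ and is divided into *blocks*, one for each type, in proportion to the weights.

To *split* a block into two given levels, we partition it uniformly at random into two blocks with those levels. The two sizes are the ones that preserve the sum of the levels. All proportions are rational and deterministic, so we can choose $n$ to make every block size even.

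*Offer $k$* to a block $B$ at level $x_k$ is a slot in which the members of $B$ have rate limit 1 and linear revenue at price $q_k$. Its allowance is $|B|(1-x_k/x_{k+1})$ if $k<K$, and $|B|$ if $k=K$. Inventories other than the members of $B$ and the partners specified below have rate limit 0.

Each generation $r\le G$ passes through three phases.

- **Phase 1.** A block of type $(b,b')$ receives offer 0 and is split into levels $x_1$ and $b$. The part at $b$ *waits*. The other part receives offer 1 and is split into levels $x_2$ and $b$. This continues until the upper part reaches $b'$, where it also waits. The block of point-mass type waits from the start.
- **Phase 2.** Consider a waiting block that has received offers $0,\dots,k-1$. Its level is at most $x_k$. We split it into levels $x_k$ and 0, leaving it unchanged if it is already at one of them. From then on, a block at level $x_k$ receives offer $k$ and is split into levels $x_{k+1}$ and 0. Blocks at level 0 receive no offers. This phase contains the offers with $k<J$.
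- **Phase 3.** The same process continues with the offers $k\ge J$, and ends with offer $K$.

All offers in Phase 1 have $k<J$, since $x_k<b'\le1\le c$. Because splits preserve the sum of the levels, the waiting levels at the end of Phase 1 have exactly the distribution $\mu$.

**Lemma 5.** *The allowance of an offer equals the number of members of its block for which it is the last offer. In each generation, the offers with index $k$ have total allowance $np_k$.*

*Proof.* After offer $k<K$, each member of $B$ either receives offer $k+1$ at level $x_{k+1}$, or ends at level 0 with no further offer. The sum of the levels is preserved, so exactly $|B|x_k/x_{k+1}$ members do the former. By induction, $n\ell/x_k$ members of the generation receive offer $k$. Both claims follow, the case $k=K$ being immediate. ∎

**Schedule.** We run Phase 1 for generations $G,G-1,\dots,1$, and then Phase 2 for generations $1,2,\dots,G$. Next comes one *top-up slot*, and finally Phase 3 for all generations. Within a phase, blocks are processed in a fixed order. For $r<G$, generation $r+1$ is thus waiting throughout Phases 1 and 2 of generation $r$.

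**Partners.** A partner has rate limit 2 and linear revenue at price 1. No inventory is a partner twice, and we always pick the eligible inventories of lowest index.

1. In generation $r<G$, an offer with index $k<J$ and allowance $A_t$ gets $A_t$ partners from generation $r+1$ that are waiting at level $y_k$. By Lemma 5 the demand is $np_k$, which equals the supply. Generation $G$ takes its $nP\le n$ partners from generation $G+1$.
2. At the end of Phase 1 of each generation, we insert a slot with allowance $na$. Its partners are the $na$ members of that generation waiting at level 1.
3. These rules use $Gn(P+a)=GnD_h$ partners in total. Let $M=2\lceil N/(2\rho)\rceil\le N$. The top-up slot has allowance $(M-GnD_h)^+$ and that many unused inventories as partners.

Slots with allowance zero are omitted. Every remaining allowance is an even positive integer, so the input also respects the convention $\delta_{i,t}\le A_t$ of [1].

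### 5.3 Proof of Proposition 4

*The constraints belong to $\mathcal F_\rho$.* The price-blind rule sells each partner once, so it is feasible. It exhausts every allowance before Phase 3, and is therefore optimal on those prefixes. By the start of Phase 3 it has sold at least $M\ge N/\rho$ units, and no prefix has maximum volume above $N$.

*Offline revenue.* Sell each inventory of generations $1,\dots,G$ at its last offer. By Lemma 5 this is feasible. Thus every realization satisfies
$$OPT\ge GnQ_h. \tag{11}$$

*Online revenue.* Give offer $k$ the toll $\gamma_k$, each slot from rule 2 the toll 0, and the top-up slot the toll 1. Let $\beta_t$ be the toll of slot $t$, and let $\nu_{i,t}$ be the level of inventory $i$ during that slot.

Every inventory with a positive rate limit has price at most $\nu_{i,t}+\beta_t$. For members of the block this is the identity $q_k=x_k+\gamma_k$. For partners it follows from $y_k+\gamma_k=1$, from their level being 1, or from the toll being 1. Hence
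$$ALG\le\sum_{i,t}\nu_{i,t}v_{i,t}+\sum_t\beta_tA_t .$$

Let $\mathcal H_t$ consist of the splits made before slot $t$ and the algorithm's random bits. It determines the input through slot $t$, and hence $v_{i,t}$. Each split preserves the conditional expected level of each member. The final level $\nu_i^{\rm end}\ge0$ therefore satisfies $\mathbb E[\nu_i^{\rm end}\mid\mathcal H_t]=\nu_{i,t}$, and
$$\mathbb E\sum_t\nu_{i,t}v_{i,t}=\mathbb E\Big[\nu_i^{\rm end}\sum_tv_{i,t}\Big]\le\mathbb E[\nu_i^{\rm end}].$$
The right-hand side equals the initial level of inventory $i$.

The initial levels sum to $Gn\ell+n$. By Lemma 5,
$$\sum_t\beta_tA_t=Gn(D_h-\ell)+(M-GnD_h)^+.$$
Consequently,
$$\mathbb E[ALG]\le n+\max\{GnD_h,\,M\}. \tag{12}$$

The random input is independent of the algorithm, so some realization satisfies (12) with the expectation taken over the algorithm's randomness alone. Divide (11) by (12), let $G\to\infty$, and then let $h\to0$ using (9). ∎

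### 5.4 Proof of Theorem 1(2)

We apply Proposition 4 in each regime.

(a) Take $c=\theta$ and $\ell=\theta/e$. Then $D=\theta(1-1/e)\le1/\rho$, and the bound is $\rho\theta$.

(b) Take $\ell=\theta/e\in[1/e,m]$. At $c=1$ we have $D=1+\ell\ln\ell\le1/\rho$. At $c=\theta$ we have $D=\theta(1-1/e)\ge1/\rho$. Choose $c\in[1,\theta]$ with $D=1/\rho$. The numerator equals $D+\ell\ln(\theta/\ell)=D+\ell$, so the bound is $1+\rho\theta/e$.

(c) Take $c=1$ and $\ell=m$. Then $D=1/\rho$, and the bound is $\rho(1+m\ln\theta)$.

(d) Take $c=1$ and $\ell=\xi$. Since $\theta\ge\theta_3$, we have $\xi\ge m$, and so $D=1+\xi\ln\xi\ge1/\rho$. By (1), $1+\xi\ln\theta=D/(1-\xi)$. The bound is therefore $\pi_\infty(\theta)$.

Together with part (1), this gives $CR^*(\mathcal F_\rho,\theta)=F(\rho,\theta)$. Taking $\theta=1$ shows that the volume ratio is exactly $\rho$. ∎

## 6 APPLICATIONS

We consider two settings. In both, the revenue functions and the horizon remain online.

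- **Known constraints.** The allowances and rate limits of slots $1,\dots,\bar T$ are announced in advance. Trading stops at an unknown $T\le\bar T$.
- **Proportional rate limits.** We have $\delta_{i,t}=d_t\delta_i$ for known ratings $\delta_i>0$, while $d_t$ and $A_t$ arrive online. This includes constant rate limits and the absence of rate limits.

The next lemma is classical. Its first part is a standard property of network flows. Its second part uses the Gale–Ryser greedy rule, which is also used in storage dispatch [13]. We include proofs for completeness.

**Lemma 6.** *Both settings have volume ratio 1.*

*Proof.* For known constraints, form a network with arcs from the source to slot $t$, from slot $t$ to inventory $i$, and from inventory $i$ to the sink. Their capacities are $A_t$, $\delta_{i,t}$, and $C_i$. Add the slots one at a time, and each time augment to a maximum flow along shortest paths. Such a path never re-enters the source, so the flow through a slot never decreases. The final flow thus has maximum volume on every prefix, and the seller follows it.

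For proportional rate limits, let $\tau_i$ be the remaining stock of inventory $i$ divided by $\delta_i$. Sell
$$u_{i,t}=\delta_i\min\{d_t,(\tau_i-\sigma)^+\},$$
where $\sigma\ge0$ is the smallest value that respects the allowance. All the $\tau_i$ are updated by the same nondecreasing function, so their order is preserved.

Let $U$ be the set of inventories not exhausted at time $T$. Suppose some $j\in U$ sells less than $d_t\delta_j$ in slot $t$. Its updated value satisfies $0<\tau_j\le\sigma$, so $\sigma>0$ and the allowance is exhausted. Every inventory that sells in this slot has updated value at least $\sigma\ge\tau_j$, and hence belongs to $U$.

It follows that, in every slot, $U$ sells exactly $\min\{A_t,d_t\sum_{i\in U}\delta_i\}$. The total volume is
$$\sum_{i\notin U}C_i+\sum_t\min\Big\{A_t,\ d_t\sum_{i\in U}\delta_i\Big\},$$
and no feasible allocation sells more. ∎

**Corollary 7.** *In either setting, for every $N$ and all capacities, the CR $F(1,\theta)$ is achievable. For $\theta\ge e$ it equals $\ln\theta+1$ and is optimal. With known constraints, optimality refers to the worst case over announcements.*

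*Proof.* Achievability follows from Theorem 1 and Lemma 6. For optimality we use the usual one-way trading input. Take non-binding constraints and a common price that rises from 1 to $\theta$ along a fine grid. Stop at random so that price $p$ is reached with probability $1/p$. An online seller earns at most 1 per unit of capacity in expectation, while the expected offline revenue per unit tends to $\ln\theta+1$. ∎

**Approximate forecasts.** Suppose each true allowance and rate limit lies between a forecast and $\kappa$ times that forecast, and the forecasts belong to one of the two settings. Dividing a feasible allocation by $\kappa$ makes it feasible for the forecasts. Following the forecast-optimal allocation therefore guarantees volume $V/\kappa$. The CR is at most $F(\min\{\kappa,e/(e-1)\},\theta)$, and at most $\kappa+\ln\theta$ when $\theta\ge e$ by (8).

**Uncertain allowances alone.** Prices and constraints play different roles. Take the inputs of Sec. 5 with $\rho=e/(e-1)$. Replace each slot by a list of slots, one for each combination of prices and rate limits that it can have, and give allowance zero to all but the realized one. Prices and rate limits are now known in advance, yet (11) and (12) still hold. For unbounded $N$, uncertain allowances alone thus force the full ratio $\pi_\infty(\theta)$. Uncertain prices and an uncertain horizon force only $\ln\theta+1$ when $\theta\ge e$.

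## 7 CONCLUDING REMARKS

We have determined the best guarantee for OOIC-M in terms of two numbers: the difficulty $\rho$ of the constraints by themselves, and the price range $\theta$. Volume and price can be handled by separate algorithms and combined with fixed weights, without loss in the worst case.

Theorem 1 is tight over families, and a particular family may be easier than $F(\rho,\theta)$. For $1<\theta<e$, the family $\mathcal F_1$ shows that volume ratio 1 does not imply the CR $\ln\theta+1$. We have not determined the optimal CR of the two settings of Sec. 6 in this range. It lies between $\ln\theta+1$ and $\min\{\theta,1+\theta/e\}$, and closing this gap requires more of their structure than the volume ratio records.
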